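# Size, Sparsity and Cancellation in Over-Realized Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sulam, You and Zhu bound the recovery error of an over-realized dictionary through a risk that codes $k$-sparse signals with a single atom. This work determines how far over-realization can lower that risk, for any number $s<k$ of coding atoms. The signals have uniform supports and i.i.d. centered coefficients over $p$ true atoms. Nothing is assumed about the learned dictionary, so its atoms may cancel one another with unbounded coefficients.

For fixed $k$ and a ground truth of bounded operator norm, we prove that $s$ atoms out of $o(p^{r+1})$ cannot asymptotically beat keeping the $rs$ largest true coefficients. Storing combinations of $r$ true atoms matches this bound. In particular, a small population risk takes $\Theta(p^{\lceil k/s\rceil})$ atoms, whereas counting gives only $p^{k/s}$. The same order holds for exact representation over any field, which extends a theorem of Zhelezov from $(k,s)=(3,2)$ to all pairs.

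For Gaussian coefficients and an incoherent ground truth, we also find when matching the risk of the ground truth forces recovery. For $s=1$ this happens exactly at sizes $o(p^2)$, and for $2\le s<k$ exactly at sizes $O(p)$.

## 1 Introduction

Sparse models describe a signal as $\mathbf x=\mathbf D_0\boldsymbol\gamma$, where the dictionary $\mathbf D_0$ has $p$ atoms and $\boldsymbol\gamma$ has $k$ nonzero entries. Sulam et al. (2020) observed that $\mathbf D_0$ is often recovered better by learning an *over-realized* dictionary, with $p'>p$ atoms. They explain this by bounding the recovery error in terms of a risk, which a larger model can reduce. That risk uses one atom per signal, although each signal is built from $k$.

The strength of such a bound depends on how small the risk can be. This is our first question: *how large must a dictionary be before $s<k$ of its atoms describe the data better than $s$ true atoms do?*

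An obvious strategy stores combinations of $r$ true atoms. It costs about $p^r$ atoms and lets each coding atom do the work of $r$. Counting subspaces suggests that much less might suffice. For $k=s+1$, the obvious strategy needs $p^2$ atoms, but about $p^{1+1/s}$ atoms already span as many subspaces as there are supports. Learned atoms can also cancel, so a code may express a true atom that none of its members resembles.

We prove that the obvious strategy is nevertheless optimal. The size bounds match up to constants when $k$ and $\|\mathbf D_0\|$ are bounded. They match in the exponent when these quantities are $p^{o(1)}$, and examples show that neither may be allowed to grow polynomially.

The second question follows: *up to which size does the $s$-sparse risk certify recovery?* We answer it for all fixed $s<k$, with Gaussian coefficients and an incoherent ground truth of bounded norm. A one-sparse certificate works at every size $o(p^2)$ and no further. Using between $2$ and $k-1$ atoms shrinks this range to $O(p)$.

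Most identifiability results give the learner the true sparsity. Garfinkle and Hillar (2019) treat mildly oversized dictionaries in that setting. Peng et al. (2026) prove recovery for learned dictionaries with a lower restricted isometry property. They also show that sufficiently rich data has no *exact* code of smaller sparsity, which leaves the cost of approximation open. Chanin and Garriga-Alonso (2025) show that sparse autoencoders mix features when the sparsity is set too low. For that regime, Zhao et al. (2026, Theorem B.1) give a packing bound for Lipschitz decoders, which is of the counting type above.

The closest result we know comes from number theory. Zhelezov (2015, Lemma 4) proved that if $B+B$ contains all $0/1$ vectors of weight three in $\mathbb F_3^p$, then $|B|=\Omega(p^2)$. Our bound covers all $k$ and $s$, all fields, arbitrary coefficients, and Euclidean approximation with constant error.

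Our proof builds on cell sampling (Siegel, 2004; Panigrahy et al., 2010) and on the related argument of Katz and Trevisan (2000) for locally decodable codes. The standard cell sampling bounds concern highly independent queries (see Golovnev et al., 2021), whereas sparse vectors satisfy many short linear relations. The new step is to group the atoms into blocks before sampling them.

**Overview.** Section 2 fixes the model. Section 3 states the lower bound and its consequences, and Section 4 turns to recovery. Section 5 lists what remains open. The proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal D_p$ be the set of $d\times p$ matrices with unit columns. The ground truth $\mathbf D_0\in\mathcal D_p$ has atoms $\mathbf a_1,\dots,\mathbf a_p$, and an estimate $\hat{\mathbf D}\in\mathcal D_{p'}$ has atoms $\mathbf u_1,\dots,\mathbf u_{p'}$. Write
$$\Lambda=\|\mathbf D_0\|_{\rm op}^2\ge1,\qquad \mu=\max_{i\ne i'}|\langle\mathbf a_i,\mathbf a_{i'}\rangle|.$$
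For normalized Gaussian atoms with $p/d$ bounded, $\Lambda=O(1)$ and $\mu\to0$ with high probability.

We use the generative model of Sulam et al. (2020). The support $S$ is a uniform $k$-subset of $[p]$. The entries of $\boldsymbol\gamma$ on $S$ are i.i.d. with mean zero and variance one, and $\mathbf x=\mathbf D_0\boldsymbol\gamma$. Thus $\mathbb E\|\mathbf x\|^2=\mathbb E\|\boldsymbol\gamma\|^2=k$. For $Q\subseteq S$, put $\mathbf x_Q=\sum_{i\in Q}\gamma_i\mathbf a_i$.

**Risk.** The $s$-sparse loss, its population risk, and the best risk at size $p'$ are
$$f^{[s]}_{\mathbf x}(\hat{\mathbf D})=\min_{\|\boldsymbol\alpha\|_0\le s}\tfrac12\|\mathbf x-\hat{\mathbf D}\boldsymbol\alpha\|^2,\qquad R_s(\hat{\mathbf D})=\mathbb E f^{[s]}_{\mathbf x}(\hat{\mathbf D}),\qquad R_s^*(p')=\inf_{\hat{\mathbf D}\in\mathcal D_{p'}}R_s(\hat{\mathbf D}).$$
Let $y_1\ge\dots\ge y_k$ be the squared coefficients on $S$. The cost of keeping only the $m$ largest is measured by
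$$\psi_m=\sum_{l>m}y_l,\qquad \Phi_m=\tfrac12\mathbb E\psi_m .$$
The sequence $\Phi_m$ decreases strictly until $m=k$ and vanishes from there on. For $\pm1$ coefficients, $\Phi_m=(k-m)_+/2$.

**Recovery.** We use the one-sided distance of Sulam et al. (2020),
$$d(\mathbf D_0,\hat{\mathbf D})=\frac1p\sum_{i=1}^p\min_{j\in[p']}\min_{c=\pm1}\|\mathbf a_i-c\,\mathbf u_j\|^2\in[0,2].$$

## 3 Searching for sparser codes

A small example shows the difficulty. Let $\mathbf v$ be a unit vector nearly orthogonal to the true atoms, and let $L$ be large. After normalization, $\mathbf a_1+L\mathbf v$ and $\mathbf a_2-L\mathbf v$ are nearly orthogonal to every true atom. Their span still contains $\mathbf a_1+\mathbf a_2$. Correlations between single atoms therefore do not control the risk, and we must work with spans.

### 3.1 Risk lower bounds via sampling

For $X\subseteq[p']$, let $\Pi_X$ be the orthogonal projector onto the span of $\{\mathbf u_j:j\in X\}$. Given $\tau\in(0,1]$, the true atoms *visible* from $X$ are
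$$H(X)=\{i\in[p]:\|\Pi_X\mathbf a_i\|^2>\tau\}.\tag{1}$$
This set grows with $X$. Moreover,
$$\sum_i\|\Pi_X\mathbf a_i\|^2=\operatorname{tr}(\Pi_X\mathbf D_0\mathbf D_0^T)\le\Lambda|X|,\qquad\text{so}\qquad |H(X)|\le\frac{\Lambda}{\tau}|X|.\tag{2}$$
These two properties alone limit how much of a random support a short code can see.

**Lemma 3.1.** *Let $r\ge1$ be an integer, $C\ge1$ and $0<\eta\le1$. Let $H$ map subsets of $[N]$ to subsets of $[p]$, with $|H(X)|\le C|X|$ and with $H(X)\subseteq H(X')$ whenever $X\subseteq X'$. Let $(S,T)$ be any random pair in which $S$ is a uniform $k$-subset of $[p]$ and $T\subseteq[N]$ has at most $k$ elements. If*
$$N\le\frac\eta2\left(\frac{\eta p}{k^3}\right)^{r+1},$$
*then*
$$\mathbb P\big(|S\cap H(T)|>r|T|\big)\le8Ck^2\eta .$$

The code $T$ may depend on $S$ in any way. Our main result follows from this lemma.

**Theorem 3.2.** *Let $\mathbf D_0\in\mathcal D_p$, let $1\le s\le k$ and $r\ge1$ be integers, and let $0<\varepsilon\le1$.*

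*(i) If $p'\le\left(\dfrac{\varepsilon^6p}{4\Lambda^2k^8}\right)^{r+1}$, then every $\hat{\mathbf D}\in\mathcal D_{p'}$ satisfies*
$$R_s(\hat{\mathbf D})\ge\Phi_{rs}-3\varepsilon k.$$

*(ii) If $p'\ge(3p/\varepsilon)^r$, then some $\hat{\mathbf D}\in\mathcal D_{p'}$ satisfies*
$$R_s(\hat{\mathbf D})\le\Phi_{rs}+\frac k2\left(\varepsilon^2+k\sqrt{\Lambda/p}\right).$$
*For $r=1$, the ground truth itself satisfies this bound with $\varepsilon=0$.*

**Corollary 3.3.** *Let $p\to\infty$.*

*(a) Fix $s<k$ and the coefficient law, and let $\Lambda$ be bounded. If $p\le p'=o(p^2)$, then $R_s^*(p')$ and $R_s(\mathbf D_0)$ both tend to $\Phi_s$. For fixed $r\ge2$ and $t\in(\Phi_{rs},\Phi_{(r-1)s})$, the smallest dictionary with $R_s\le t$ has $\Theta(p^r)$ atoms. In particular, every fixed target $t\in(0,\Phi_{k-1})$ takes $\Theta(p^{\lceil k/s\rceil})$ atoms.*

*(b) If $k\Lambda=p^{o(1)}$ and $p'=p^{\alpha+o(1)}$ for a non-integer $\alpha>1$, then, uniformly in $s\le k$,*
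$$R_s^*(p')=\Phi_{\lfloor\alpha\rfloor s}+o(1).$$

Part (a) follows by taking $\varepsilon$ to be a small constant, and part (b) by taking $\varepsilon=1/(k\log p)$.

Consider what this means for Theorem 3.2 of Sulam et al. (2020). Their bound contains the empirical one-sparse risk plus a bound on the generalization gap, and this sum is at least $R_1(\hat{\mathbf D})$. In the setting of part (a), no dictionary of size $o(p^2)$ brings it asymptotically below the value attained by the $p$ true atoms. Replacing one coding atom by any $s<k$ does not change this. Extra atoms can only help an algorithm to reach that value.

The proofs are in Appendices A and B, and the idea is as follows. We first merge groups of learned atoms that appear together unusually often in codes. Each resulting *block* receives a short list of the true atoms that it tends to accompany. Suppose a code often sees a true atom that is on none of its blocks' lists. Then a small random sample of blocks sees too many true atoms, contradicting (2). So the visible atoms of a typical support can be assigned to disjoint blocks. There are only $o(p^{rb+1})$ blocks of size $b$, so each typically accounts for at most $rb$ of them. Rounding block by block is what improves $k/s$ to $\lceil k/s\rceil$.

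### 3.2 Exact representations and nonlinear decoders

Lemma 3.1 uses no Euclidean structure, so it also applies to exact problems. The following is proved in Appendix C.

**Corollary 3.4.** *Fix $1\le s<k$ and put $m=\lceil k/s\rceil$.*

*(a) Let $\mathbb F$ be any field, $B\subseteq\mathbb F^p$ and $\delta\in(0,1]$. Suppose that for at least a $\delta$ fraction of the $k$-sets $S$, some vector with support exactly $S$ is a linear combination of at most $s$ elements of $B$. Then*
$$|B|>\frac{\delta}{32k^3}\left(\frac{\delta p}{16k^6}\right)^m .$$

*(b) Suppose each $z\in\{0,1\}^p$ is encoded in $N$ cells of $W$ bits, and a deterministic algorithm returns the parity of any $k$ entries of $z$ using at most $s$ adaptive probes. Then $N=\Omega\big(p^m/(W+\log p)^{m+1}\big)$.*

Storing all sums of at most $m$ coordinates shows that the exponent $m$ is optimal in both parts. Zhelezov's bound is the case $k=3$, $s=2$, $\mathbb F=\mathbb F_3$ of part (a).

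### 3.3 Dependence on the model parameters

Corollary 3.3(b) can fail if either $k$ or $\Lambda$ is a small power of $p$. Both examples below use $\pm1$ coefficients.

**Large sparsity.** Let $\mathbf D_0=\mathbf I_p$, with $4\mid k$ and $k\mid p$. Split $[p]$ into $k/2$ equal parts and store $(\mathbf e_i\pm\mathbf e_{i'})/\sqrt2$ for all pairs within a part. This takes at most $2p^2/k$ atoms. Every support contains $k/4$ disjoint such pairs. For $s=k/4$ the risk is therefore at most $k/4$, while $\Phi_s=3k/8$.

**Large norm.** Let $p=nm$, and take true atoms $(\mathbf e_h+\mathbf e_{hl})/\sqrt2$ for $h\in[n]$ and $l\in[m]$, where all the vectors $\mathbf e$ are orthonormal. Then $\Lambda=(m+1)/2$. Store the $2p^2/m$ normalized vectors $\mathbf a_i\pm\mathbf e_h/\sqrt2$. For $k=2$, one such atom leaves a residual of squared norm at most $1/2$. Hence $R_1\le1/4$, while $\Phi_1=1/2$.

## 4 Certifying recovery with fewer atoms

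For $s<k$ the ground truth has positive risk, so a recovery bound must subtract an offset. Lemma 3.1 in the arXiv version of Sulam et al. (2020) subtracts $\zeta_k(k-1)$ from $R_1$, and their appendix subtracts half of this. Here $\zeta_k\to1$ when $\hat{\mathbf D}=\mathbf D_0$ and $\mu\to0$.

Both offsets are too large for Gaussian coefficients, because the selected atom depends on the coefficients. For $k=2$ we have $R_1(\mathbf D_0)\to\Phi_1=\frac12-\frac1\pi$, so both bounds become negative. We use $R_s(\mathbf D_0)$ as the offset instead.

Say that $R_s$ *certifies recovery* at sizes $p'=p'(p)$ if every sequence $\hat{\mathbf D}\in\mathcal D_{p'}$ with $R_s(\hat{\mathbf D})\le R_s(\mathbf D_0)+o(1)$ has $d(\mathbf D_0,\hat{\mathbf D})\to0$.

**Theorem 4.1.** *Fix $k\ge2$ and let the coefficients be standard Gaussian. Let $p\to\infty$ with $\Lambda$ bounded, $\mu\to0$ and $p'\ge p$.*

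*(a) $R_1$ certifies recovery if and only if $p'=o(p^2)$.*

*(b) For $2\le s<k$, $R_s$ certifies recovery if and only if $p'=O(p)$. If $p'/p\to\infty$, there are dictionaries with $R_s(\hat{\mathbf D})\le R_s(\mathbf D_0)+o(1)$ and $d(\mathbf D_0,\hat{\mathbf D})\to2$.*

The proof is in Appendix D. Part (a) confirms the qualitative conclusion of Sulam et al. and gives the sizes at which it holds. Part (b) shows that an intermediate sparsity weakens the certificate.

Part (b) also shows that cancellation cannot be assumed away in Theorem 3.2. For $s\ge2$ and $p\ll p'\ll p^2$, some asymptotically optimal dictionaries are as far from the ground truth as the distance allows.

## 5 Final Remarks

For fixed sparsity and a ground truth of bounded norm, we found the optimal order of dictionary size for codes sparser than the data. Under Gaussian and incoherence assumptions, we also found the sizes at which such codes certify recovery. These results concern the population risk with $s<k$. They do not address whether a given algorithm attains it.

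Two questions remain. The power of $k$ in Theorem 3.2 is not optimized. When $s$ is proportional to $k$, Section 3.3 suggests that the first improvement occurs near $p^2/k$ atoms, but we have not proved a matching bound. Also, our example with large $\Lambda$ is coherent. We do not know whether Corollary 3.3 holds for Gaussian dictionaries in dimension $d=p^\beta$ with $\beta<1$.

# Appendix

## A Proof of Lemma 3.1

Let $\omega=(S,T)$ range over the finitely many outcomes of positive probability. Set
$$M=\frac{\eta^2p}{k^3},\qquad\Gamma=\frac{k^2}{\eta},\qquad\theta=\frac\eta k .$$

**Step 1: forming blocks.** A *block* is a labelled nonempty subset of $[N]$, so different blocks may have the same elements. We construct a finite family of blocks of size at most $k$, positive weights $q(B)$, and for each $\omega$ a partition $\mathcal P(\omega)$ of $T$ into blocks. For a collection $J$ of blocks, write
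$$w(J)=\mathbb P(J\subseteq\mathcal P),\qquad q(J)=\prod_{B\in J}q(B).$$
The construction will ensure
$$w(J)\le q(J)/M\quad\text{for every }J\ne\emptyset,\tag{3}$$
$$q(B)\ge(M/N)^{|B|}\quad\text{for every }B,\tag{4}$$
$$\sum_Bq(B)\le2kM.\tag{5}$$
Condition (3) is a weighted form of spreadness (Alweiss et al., 2021; Frankston et al., 2021). We enforce it by greedy merging, in the spirit of byte-pair encoding (Gage, 1994).

Start with the $N$ singletons, with weights $q(\{j\})=M\big(\mathbb P(j\in T)+1/N\big)$, and partition every $T$ into singletons. While some $J$ violates (3), create a new block $B^*=\bigcup_{B\in J}B$ with weight $q(B^*)=Mw(J)$. Then replace $J$ by $B^*$ in every partition that contains $J$. Old blocks stay in the family and keep their weights.

Each block satisfies $Mw(\{B\})\le q(B)$ when it is created, and $w(\{B\})$ never increases afterwards. A violating $J$ therefore has at least two blocks. It also has $w(J)>0$, so its blocks are disjoint and lie in a common $T$. Each merge reduces $\sum_\omega|\mathcal P(\omega)|$, so the process stops, and then (3) holds.

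Since $q(B^*)>q(J)$, inequality (4) follows by induction.

For (5), the initial weights sum to at most $(k+1)M$. Each outcome takes part in at most $k-1$ merges, so the new weights sum to at most $(k-1)M$.

From now on, $\mathcal P$ and $w$ refer to the final partitions.

**Step 2: lists.** Give each block the list
$$L(B)=\{i\in[p]:\ \mathbb P(i\in S,\ B\in\mathcal P)>\theta q(B)/M\}.$$
By (3), $\sum_i\mathbb P(i\in S,B\in\mathcal P)=k\,w(\{B\})\le kq(B)/M$. Hence
$$|L(B)|\le k/\theta=k^2/\eta.\tag{6}$$
Let $E_i$ be the event that $i\in S\cap H(T)$ and $i\notin L(B)$ for all $B\in\mathcal P$. Put
$$\rho=\sum_i\mathbb P(E_i),\qquad w_i(J)=\mathbb P(E_i,\ J\subseteq\mathcal P).$$
If $i\in L(B)$, then $w_i(\{B\})=0$. Otherwise the definition of $L(B)$ applies. In both cases,
$$w_i(\{B\})\le\theta q(B)/M.\tag{7}$$

**Step 3: unlisted atoms are rare.** We show that $\rho\le6Ck^2\eta$.

Select each block independently with probability $\sigma(B)=\min\{1,\Gamma q(B)\}$, and let $X$ be the union of the selected blocks. Expectations in this step are over this selection. By (5),
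$$\mathbb E|H(X)|\le C\,\mathbb E|X|\le2Ck^2\,\Gamma M.\tag{8}$$
Define
$$Z_i=\sum_{\omega\in E_i}\mathbb P(\omega)\prod_{B\in\mathcal P(\omega)}\frac{\mathbf 1\{B\text{ is selected}\}}{\sigma(B)} .$$
Then $\mathbb EZ_i=\mathbb P(E_i)$. If $Z_i>0$, some $\omega\in E_i$ has $T\subseteq X$, and so $i\in H(T)\subseteq H(X)$. The Cauchy–Schwarz inequality gives
$$\rho^2=\Big(\mathbb E\sum_iZ_i\mathbf 1\{i\in H(X)\}\Big)^2\le\mathbb E|H(X)|\cdot\sum_i\mathbb EZ_i^2.\tag{9}$$
Using $1/\sigma(B)\le1+1/(\Gamma q(B))$ and expanding the product,
$$\mathbb EZ_i^2=\sum_{\omega,\omega'\in E_i}\mathbb P(\omega)\mathbb P(\omega')\prod_{B\in\mathcal P(\omega)\cap\mathcal P(\omega')}\frac1{\sigma(B)}\le\sum_J\frac{w_i(J)^2}{\Gamma^{|J|}q(J)} .$$
We sum over $i$ and split according to $|J|$. Each partition has at most $k$ blocks, so $\sum_i\sum_{|J|=l}w_i(J)\le\binom kl\rho$.

- For $J=\emptyset$, we have $w_i(J)\le\mathbb P(i\in S)=k/p$. The contribution is at most $\rho k/p$.
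- For $|J|=1$, inequality (7) bounds the contribution by $\rho k\theta/(\Gamma M)$.
- For $|J|\ge2$, inequality (3) gives $w_i(J)\le q(J)/M$. Since $k/\Gamma\le1$, the contribution is at most
$$\frac\rho M\sum_{l\ge2}\frac{(k/\Gamma)^l}{l!}\le\frac{\rho k^2}{\Gamma^2M}.$$

By the choice of parameters, each of these three bounds equals $\eta\rho/(\Gamma M)$. Combining this with (8) and (9) gives $\rho^2\le6Ck^2\eta\rho$, as claimed.

**Step 4: listed atoms are few.** Suppose that no $E_i$ occurs and that $|S\cap H(T)|>r|T|$. Then
$$\sum_{B\in\mathcal P}|S\cap L(B)|>r\sum_{B\in\mathcal P}|B|,$$
so some block has $|S\cap L(B)|\ge r|B|+1$.

Put $\lambda=k^3/(\eta p)$, so that $M\lambda=\eta$. The lists are deterministic, and $S$ contains a given $l$-set with probability at most $(k/p)^l$. By (6), $\mathbb P(|S\cap L(B)|\ge l)\le\lambda^l$.

By (4) and (5), there are at most $2kM(N/M)^b$ blocks of size $b$. A union bound over all blocks bounds the probability of the present case by
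$$\sum_{b\ge1}2kM\Big(\frac NM\Big)^b\lambda^{rb+1}=2k\eta\sum_{b\ge1}\Big(\frac{N\lambda^{r+1}}\eta\Big)^b\le2k\eta,$$
because $N\lambda^{r+1}\le\eta/2$ by hypothesis. The total probability is at most $\rho+2k\eta\le8Ck^2\eta$. ∎

## B Proof of Theorem 3.2

Let $\mathbf G_S$ be the Gram matrix of the true atoms in $S$, and put $\Delta=\|\mathbf G_S-\mathbf I\|_{\rm op}$. Bounding by the Frobenius norm,
$$\mathbb E\Delta^2\le\frac{k^2}{p^2}\sum_{i\ne i'}\langle\mathbf a_i,\mathbf a_{i'}\rangle^2\le\frac{k^2\Lambda}p .$$
Since $\|\boldsymbol\gamma\|$ is independent of $S$,
$$\mathbb E\big[\Delta\|\boldsymbol\gamma\|^2\big]\le k^2\sqrt{\Lambda/p}.\tag{10}$$

**Lower bound.** Let $T$ be the support of an optimal $s$-sparse code for $\mathbf x$, with ties broken in a fixed order. With $H$ as in (1), put $V=S\cap H(T)$, $\Pi=\Pi_T$ and $\mathbf h=\mathbf x_{S\setminus V}$. Then $\|\Pi\mathbf h\|\le\sqrt\tau\|\boldsymbol\gamma\|_1\le\sqrt{\tau k}\|\boldsymbol\gamma\|$. Therefore, for any $\tau$,
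$$
\begin{aligned}
2f^{[s]}_{\mathbf x}(\hat{\mathbf D})=\|(\mathbf I-\Pi)\mathbf x\|^2&\ge2\langle(\mathbf I-\Pi)\mathbf x,\mathbf h\rangle-\|\mathbf h\|^2\\
&=\|\mathbf x\|^2-\|\mathbf x_V\|^2-2\langle\mathbf x,\Pi\mathbf h\rangle\\
&\ge\|\boldsymbol\gamma_{S\setminus V}\|^2-2\Delta\|\boldsymbol\gamma\|^2-2\sqrt{\tau k}\,\|\mathbf x\|\|\boldsymbol\gamma\|.
\end{aligned}\tag{11}
$$
Also,
$$\|\boldsymbol\gamma_{S\setminus V}\|^2\ge\psi_{rs}-\psi_{rs}\mathbf 1\{|V|>rs\}.\tag{12}$$
Since $y_l^2\le y_1y_l$ for $l\ge2$, we have $\psi_{rs}^2\le\psi_1^2\le\sum_{l\ne l'}y_ly_{l'}$. The last sum has mean $k(k-1)$ by independence of the coefficients. Thus $\mathbb E\psi_{rs}^2\le k^2$.

Now choose
$$\tau=\frac{\varepsilon^2}k,\qquad C=\frac{\Lambda k}{\varepsilon^2},\qquad\eta=\frac{\varepsilon^4}{2\Lambda k^3}.$$
Because $r+1\ge2$, the hypothesis of part (i) gives
$$p'\le\Big(\frac{\varepsilon^2}{2\Lambda k^2}\Big)^{r+1}\Big(\frac{\eta p}{k^3}\Big)^{r+1}\le\frac\eta2\Big(\frac{\eta p}{k^3}\Big)^{r+1}.$$
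By (2) and Lemma 3.1, $\mathbb P(|V|>rs)\le4\varepsilon^2$. By Cauchy–Schwarz, the term subtracted in (12) has mean at most $2\varepsilon k$.

The hypothesis and $p'\ge1$ also give $k\sqrt{\Lambda/p}\le\varepsilon$. By (10) and $\mathbb E\|\mathbf x\|\|\boldsymbol\gamma\|\le k$, each term subtracted in the last line of (11) has mean at most $2\varepsilon k$. Hence $2R_s(\hat{\mathbf D})\ge2\Phi_{rs}-6\varepsilon k$.

**Upper bound.** For every nonempty $I\subseteq[p]$ with $|I|\le r$, take an $\varepsilon$-net of the unit sphere of $\mathbb R^I$ with at most $(3/\varepsilon)^r$ points. There are at most $p^r$ such sets $I$. For every net point $\mathbf v$ with $\mathbf D_0\mathbf v\ne0$, store the normalization of $\mathbf D_0\mathbf v$. Repeat atoms to reach size $p'$.

Split the $\min\{rs,k\}$ largest coefficients into at most $s$ groups of size at most $r$. Replace each group by its orthogonal projection onto the line through the net point closest to its direction. Discard the remaining coefficients. The coefficient error $\mathbf z$ is supported in $S$ and satisfies
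$$\|\mathbf z\|^2\le\psi_{rs}+\varepsilon^2\|\boldsymbol\gamma\|^2,\qquad\|\mathbf z\|\le\|\boldsymbol\gamma\|.$$
Thus $2f^{[s]}_{\mathbf x}(\hat{\mathbf D})\le\|\mathbf D_0\mathbf z\|^2\le\psi_{rs}+(\varepsilon^2+\Delta)\|\boldsymbol\gamma\|^2$, and (10) gives the claim. For $r=1$, the true atoms represent each group exactly. ∎

## C Proof of Corollary 3.4

Put $r=m-1\ge1$, so that $rs<k$. We use one observation: the supports of a family of $k$-sparse vectors of rank $n$ cover at most $kn$ coordinates. To see this, choose a basis from the family.

**(a)** We may assume that $B$ is finite. For $X\subseteq B$, let $H(X)$ be the union of the supports of the $k$-sparse vectors in the span of $X$. Then $H$ is monotone and $|H(X)|\le k|X|$.

Let $T$ be a representing set for $S$ when one exists, and let $T=\emptyset$ otherwise. With probability at least $\delta$, we have $|S\cap H(T)|=k>r|T|$. If the stated bound failed, Lemma 3.1 with $C=k$ and $\eta=\delta/(16k^3)$ would bound this probability by $\delta/2$.

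**(b)** We may assume that $N\le p^k$. Let $T_z(S)$ be the set of cells probed on input $z$ and query $S$. Define the monotone map
$$H_z(X)=\bigcup\{S:T_z(S)\subseteq X\}.$$
Every query needs a probe, so $H_z(\emptyset)=\emptyset$. Put $C=k(W+\log_2N+2)$.

Fix a set $X$ of $n\ge1$ cells, together with their contents. These determine which queries are answered within $X$, and their answers. If those queries cover more than $Cn$ coordinates, they have rank greater than $Cn/k$ over $\mathbb F_2$. At most a $2^{-Cn/k}$ fraction of inputs can then produce these contents. Since
$$\sum_{n\ge1}N^n2^{Wn}2^{-Cn/k}=\sum_{n\ge1}4^{-n}<1,$$
some $z$ satisfies $|H_z(X)|\le C|X|$ for all $X$.

For this $z$, every query has $S\subseteq H_z(T_z(S))$. Lemma 3.1 with $\eta=1/(16Ck^2)$ therefore forces $N>\frac\eta2(\eta p/k^3)^m$. As $C=O(W+\log p)$, the claim follows. ∎

## D Proof of Theorem 4.1

Let $Q\subseteq S$ index the $s$ coefficients of largest magnitude. It is a uniform $s$-subset of $[p]$, independent of $(y_1,\dots,y_k)$. We write $o_P(1)$ for a quantity that tends to zero in probability. Since $\mu\to0$, we have $\mathbf G_S\to\mathbf I$ uniformly in $S$. By Corollary 3.3, $R_s(\mathbf D_0)\to\Phi_s$.

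**Near-optimal codes capture the largest coefficients.** Suppose that $p'=o(p^2)$ and $R_s(\hat{\mathbf D})\le\Phi_s+o(1)$. Use the notation of Appendix B with $\tau=1/\log(p^2/p')\to0$. For large $p$, Lemma 3.1 applies with $r=1$, $C=\Lambda/\tau$ and $\eta=\tau^2$. It gives $\mathbb P(|V|>s)\to0$.

The error terms in (11) and (12) now have vanishing means, while $\mathbb E[2f^{[s]}_{\mathbf x}-\psi_s]\le o(1)$. The nonnegative slack in each inequality must therefore also have vanishing mean. Hence
$$2f^{[s]}_{\mathbf x}=\psi_s+o_P(1),\qquad\|\boldsymbol\gamma_{S\setminus V}\|^2=\psi_s+o_P(1).$$
If $|V|\le s$ and $V\ne Q$, then $\|\boldsymbol\gamma_{S\setminus V}\|^2-\psi_s\ge y_s-y_{s+1}$. This gap is almost surely positive, and its law does not depend on $p$. Thus $\mathbb P(V=Q)\to1$, and so $\Pi\mathbf x=\Pi\mathbf x_Q+o_P(1)$.

Since also $\|\Pi\mathbf x\|^2=\|\mathbf x\|^2-2f^{[s]}_{\mathbf x}=\|\mathbf x_Q\|^2+o_P(1)$, we obtain
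$$\|(\mathbf I-\Pi)\mathbf x_Q\|=o_P(1).\tag{13}$$

**Sufficiency for $s=1$.** Here $Q=\{i\}$ with $i$ uniform, and $|\gamma_i|=\sqrt{y_1}$ is positive with a fixed law. By (13), some learned atom has $|\langle\mathbf u_j,\mathbf a_i\rangle|=1-o_P(1)$. Bounded convergence gives $d(\mathbf D_0,\hat{\mathbf D})\to0$.

**Sufficiency for $s\ge2$.** Assume $p'=O(p)$. We first show that
$$\max_{i\in Q}\|(\mathbf I-\Pi)\mathbf a_i\|=o_P(1).\tag{14}$$
Fix $\kappa,\xi,t\in(0,1)$. Let $\mathcal T(Q)$ consist of the sets $X$ with $|X|\le s$ and $\|\Pi_X\mathbf a_i\|>\kappa$ for all $i\in Q$. By (2), each $X$ belongs to at most $(\Lambda s/\kappa^2)^s$ of these families. There are $O(p^s)$ sets $X$, so $\mathbb E|\mathcal T(Q)|\le K_\kappa$ for a constant independent of $p$.

Given $Q$, the density of $\boldsymbol\gamma_Q$ is at most $\binom ks$ times the standard Gaussian density. Suppose $\|(\mathbf I-\Pi_X)\mathbf a_i\|>\xi$ for some $i\in Q$. With the other coefficients fixed, the condition $\|(\mathbf I-\Pi_X)\mathbf x_Q\|\le t$ confines $\gamma_i$ to an interval of length at most $2t/\xi$. Given $Q$, this condition thus has probability at most $\binom kst/\xi$. A union bound over $\mathcal T(Q)$ gives
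$$\mathbb P\Big(\max_{i\in Q}\|(\mathbf I-\Pi)\mathbf a_i\|>\xi\Big)\le\mathbb P\big(T\notin\mathcal T(Q)\big)+\mathbb P\big(\|(\mathbf I-\Pi)\mathbf x_Q\|>t\big)+K_\kappa\binom ks\frac t\xi .$$
By (13), each $i\in Q$ satisfies $\|\Pi\mathbf a_i\|\|\mathbf x_Q\|\ge|\langle\mathbf a_i,\Pi\mathbf x_Q\rangle|=|\gamma_i|+o_P(1)$. The limit superior of the first term therefore vanishes as $\kappa\to0$. Letting $p\to\infty$, then $t\to0$, then $\kappa\to0$ proves (14).

By (14), the $s$ vectors $\Pi\mathbf a_i$ with $i\in Q$ are asymptotically orthonormal, in a space of dimension at most $s$. Hence $|T|=s$ with probability tending to one, and each $j\in T$ satisfies
$$\sum_{i\in Q}\langle\mathbf u_j,\mathbf a_i\rangle^2=1+o_P(1).$$
The probability that $|S\cap H(\{j\})|\ge2$ for some $j\in[p']$ is at most $p'(\Lambda k/(\tau p))^2\to0$. So each $j\in T$ has a partner $i\in Q$ with $\langle\mathbf u_j,\mathbf a_i\rangle^2=1-o_P(1)$.

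It remains to show that the partners are distinct. Let
$$A_i=\{j:\langle\mathbf u_j,\mathbf a_i\rangle^2>1/2\}.$$
By (2), $\sum_i|A_i|\le2\Lambda p'=O(p)$. With probability tending to one, every $i\in Q$ thus has $|A_i|\le\sqrt p$. The sets $A_i$ of at most this size contain $O(p^{3/2})$ pairs in total, and only $O(p^{s-1/2})$ sets $X$ of size $s$ contain such a pair.

By (2) and $1/\tau\le\log p$, the probability that $Q\subseteq H(X)$ for one of these $X$ is $O(p^{-1/2}\log^sp)$. But $Q\subseteq H(T)$ with probability tending to one. So, with probability tending to one, the partners are distinct and exhaust $Q$. A random element of $Q$ is uniform in $[p]$, and hence $d(\mathbf D_0,\hat{\mathbf D})\to0$.

**Necessity for $s=1$.** In both necessity proofs it suffices to work along a subsequence, using $\mathbf D_0$ at the other indices. We repeat atoms as needed to reach size $p'$.

Suppose $p'\ge cp^2$ with $0<c\le1$. Choose $F\subseteq[p]$ of size $\lfloor cp/4\rfloor$, and put
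$$t=\frac{\mathbb E\sqrt{y_1y_2}}{\mathbb Ey_1}\in(0,1].$$
Store $\mathbf a_i$ for $i\notin F$. For $i\in F$ and $i'\ne i$, store the normalizations of $\mathbf a_i\pm t\mathbf a_{i'}$. This takes at most $p+cp^2/2\le p'$ atoms for large $p$.

If the largest coefficient lies outside $F$, its own atom captures expected energy $\mathbb Ey_1+o(1)$. If it lies in $F$, pair it with the second largest, using the matching sign. Up to $o(1)$, the expected captured energy is then
$$\frac{\mathbb E(\sqrt{y_1}+t\sqrt{y_2})^2}{1+t^2}\ge\frac{1+2t^2}{1+t^2}\,\mathbb Ey_1>\mathbb Ey_1 .$$
So $\limsup R_1(\hat{\mathbf D})<\Phi_1$.

On the other hand, every $i\in F$ has $\max_j|\langle\mathbf u_j,\mathbf a_i\rangle|\le(1+t^2)^{-1/2}+o(1)$, uniformly in $i$. Thus $d(\mathbf D_0,\hat{\mathbf D})$ stays bounded away from zero.

**Necessity for $s\ge2$.** Suppose $p'/p\to\infty$. Put $K=\lfloor(p'/(2p))^{1/3}\rfloor$ and
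$$\mathcal G=\{g\in K^{-1}\mathbb Z:\ K\le|g|\le K^2\}.$$
Fix a unit vector $\mathbf v$, and store the normalizations of $\mathbf a_i+g\mathbf v$ for $i\in[p]$ and $g\in\mathcal G$. There are at most $2K^3p\le p'$ of them.

Each stored atom is within $O(1/K)$ of $\pm\mathbf v$, and $\frac1p\sum_i|\langle\mathbf a_i,\mathbf v\rangle|\le\sqrt{\Lambda/p}$. Hence $d(\mathbf D_0,\hat{\mathbf D})\to2$.

To code $\mathbf x$, let $(c_i)_{i\in Q}=(1,\dots,1,1-s)$ and $g_i=Kc_i\|\boldsymbol\gamma\|/\gamma_i$. Then $\sum_{i\in Q}\gamma_ig_i=0$ and $|g_i|\ge K$. With probability tending to one, all $|g_i|\le K^2$. Rounding each $g_i$ to the nearest $\tilde g_i\in\mathcal G$ then gives
$$\Big\|\sum_{i\in Q}\gamma_i(\mathbf a_i+\tilde g_i\mathbf v)-\mathbf x_Q\Big\|\le\frac{\|\boldsymbol\gamma\|_1}K .$$
Thus $2f^{[s]}_{\mathbf x}(\hat{\mathbf D})\le\psi_s+o_P(1)$. The bound $2f^{[s]}_{\mathbf x}(\hat{\mathbf D})\le k\|\boldsymbol\gamma\|^2$ gives uniform integrability, so $R_s(\hat{\mathbf D})\le\Phi_s+o(1)$. ∎
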